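\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Day-Ahead Communication in Two-Stage Electricity Markets: Lower Bounds and Matching Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-stage electricity market of Dahlin and Jain, the operator announces a day ahead the real-time prices of every renewable generation scenario. We ask whether a market with privately known convex costs can use a shorter day-ahead message if communication is free once the scenario is known. With $n$ participants, $n_G$ of them generators, and $S$ scenarios, $nS+n_G$ real numbers determine the whole efficient contingent plan on any DC network. We show that no mechanism with a continuous equilibrium selection determines even the day-ahead dispatch with fewer, provided that lines cannot congest, renewables never cover their owner's demand, and scenarios differ in total output. We then bound demands, capacities and marginal costs by one and allow a welfare loss of $\eps$ per participant. For even $n$ and small $\eps$, the optimal worst-case length of an equilibrium message is $\Theta\big(nS\log(1+1/(S\sqrt\eps))\big)$ bits. For $S\ge\eps^{-1/2}$, one round of sealed bids attains this order. Finally, for fixed even $n$ and unrestricted $S$, randomization lowers the worst-case communication from order $\eps^{-1/2}$ to $\eps^{-2/5+o(1)}$, and no further.
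\end{abstract}

\section{Introduction}

Wholesale electricity is traded in stages. Slow plants are scheduled in the day-ahead (DA) stage, when wind and solar output is known only in distribution. Fast plants and demand response close the remaining gap in the real-time (RT) stage. An efficient DA schedule must anticipate what closing this gap will cost, and that cost is spread over the private information of many firms.

Dahlin and Jain \cite{dj} study such a market, with generators and load serving entities (LSEs) on a DC network. They prove that the efficient allocation is supported by a sequential competitive equilibrium (SCEq), and they give a mechanism that reaches it. The mechanism requires finitely parametrized costs, and it announces the RT prices of all scenarios in advance. Their bidding game likewise takes one bid per scenario from every participant. Since each LSE in their model owns a renewable source, the number of scenarios can be exponential in the number of LSEs.

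There is good reason to hope for something smaller. Only one scenario occurs, and its market can be cleared after it is observed. Costs do not depend on the scenario. A generator needs only one price in order to schedule its slow plant. One might therefore expect a few numbers per participant to settle the DA stage, perhaps with the help of reserve products or several rounds of bidding.

In this paper we determine how far the DA message can be shortened. We allow any message format, assume that participants follow the rules, and let the RT stage be solved optimally at no communication cost. Let there be $n$ participants, of which $n_G$ are generators, and $S$ scenarios.

Our first result is that, for exact efficiency, postponing the RT decisions can save nothing. On every network, $nS+n_G$ real numbers suffice to fix the entire contingent plan. Suppose that lines cannot congest, that every LSE is short of power in every scenario, and that scenarios differ in total renewable output. Then every mechanism with a continuous equilibrium selection needs that many numbers to fix the DA dispatch alone (Theorem~\ref{thm:exact}).

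Our main result concerns approximate efficiency, in markets whose demands, capacities and marginal costs are at most one. For even $n$ and small $\eps$, a loss of $\eps$ per participant requires equilibrium messages of
\[
\Theta\Big(nS\log\Big(1+\frac{1}{S\sqrt\eps}\Big)\Big)
\]
bits in the worst case, with absolute constants (Theorem~\ref{thm:bits}). The upper bound holds on every network, and the lower bound holds on a single bus. With $B$ bits per participant, the best guaranteed loss thus falls exponentially in $B$ when there is one scenario, but only as $B^{-2}$ when the number of scenarios is unrestricted. Sealed bids attain the latter rate, so no deterministic iterative auction improves on them by more than a constant factor. Randomized protocols do improve on them: for fixed even $n$, the optimal worst-case communication is $\eps^{-2/5+o(1)}$ (Theorem~\ref{thm:random}).

\textbf{Related work.} \emph{Stochastic electricity markets:} Scenario-based clearing is developed in \cite{pzp}, and simpler substitutes are proposed in \cite{mzpp,mays}. The loss of one particular rule, the merit order, is studied in \cite{mp}. Recently, H\"ubner \cite{hubner} has proposed DA auctions for contracts contingent on a small set of states, and Singhal et al.\ \cite{smr} remark that the number of states needed grows exponentially with the number of stochastic participants. These works examine specific designs. We know of no earlier lower bound for this problem that covers all message formats.

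\emph{Communication in resource allocation:} Competitive equilibria have minimal message spaces in classical exchange economies \cite{mr,jordan}, and verifying an efficient allocation amounts to finding supporting prices \cite{ns}. Those results concern mechanisms that output the whole allocation. Our mechanisms output only $n$ numbers, whatever the value of $S$. Closest in spirit is the work of Hurwicz and Weinberger \cite{hw}, who rule out finite-dimensional messages for a deterministic infinite-horizon growth problem. The use of mixed second derivatives in such lower bounds is due to Abelson \cite{abelson}; see also \cite{chen}. As for bits, two parties can minimize the sum of two convex Lipschitz functions on an interval with $O(\log(1/\eps))$ bits \cite{tl}. Theorem~\ref{thm:bits} shows that a recourse stage makes this cost polynomial in $1/\eps$, even with two participants and a scalar first-stage decision. The exponent in Theorem~\ref{thm:random} has appeared in randomized quadrature of convex functions \cite{np} and in the work of Gopalan et al.\ \cite{gmrsw} on estimating expectations under privately held distributions. We borrow from them the pairing of variance reduction with a Gap-Hamming reduction. In our problem the distribution is public, and the difficulty comes from the clearing of the RT market.

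\section{Electricity Market Model}

We use the model of \cite{dj} in compact notation. There are $n_G\ge1$ generators, indexed by $g$, and $n-n_G\ge1$ LSEs, indexed by $\ell$. The index $k$ ranges over both. Scenario $s\in\{1,\dots,S\}$ has probability $p_s>0$. LSE $\ell$ has demand $D_\ell$, renewable output $w_\ell(s)\ge0$, and residual demand $r_\ell(s)=D_\ell-w_\ell(s)$. We write $R_s=\sum_\ell r_\ell(s)$.

Let $\Phi\subset\R^n$ be the set of vectors of generator outputs and LSE purchases whose nodal injections can be carried by a DC power flow within the line limits. It is a polyhedron containing $0$. Its elements are \emph{balanced}: total output equals total purchases. A \emph{dispatch} is a vector $y\in\mathcal Y:=\Phi\cap\R^n_+$ of DA quantities.

Generator $g$ has a DA cost $c_{1,g}$ and an RT cost $c_{2,g}$. LSE $\ell$ can curtail $x$ units in real time at cost $c_{2,\ell}(x)$. The collection $c$ of these functions is a \emph{profile}. Each participant knows only its own costs, and all other data are public.

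\begin{assumption}\label{as:cost}
Every cost function is nonnegative, increasing, differentiable and strictly convex on $\R_+$.
\end{assumption}

In \cite{dj}, curtailment is split between demand response and blackouts. The two costs matter only through the cost $c_{2,\ell}$ of the cheapest split, which inherits Assumption~\ref{as:cost}. Conversely, any $c_{2,\ell}$ arises when both costs equal $x\mapsto c_{2,\ell}(2x)/2$. Nothing is lost by merging them.

Given $y$ and $s$, the operator chooses RT trades $v\in\R^n_+$ and RT outputs and curtailments $x\in\R^n_+$ to solve
\begin{align*}
\text{(RT)}\qquad V(y,s;c)=\min_{v,x}\quad&\sum_k c_{2,k}(x_k)\\
\text{s.t.}\quad& y+v\in\Phi,\qquad x_g=v_g\quad\forall g,\qquad y_\ell+v_\ell+x_\ell\ge r_\ell(s)\quad\forall \ell.
\end{align*}
The expected cost of a dispatch is
\[
J(y;c)=\sum_g c_{1,g}(y_g)+\sum_s p_sV(y,s;c),
\]
which is convex in $y$. The \emph{loss} of $y$ is $J(y;c)-\min_{\mathcal Y}J(\cdot\,;c)$. A dispatch with zero loss is \emph{efficient}.

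A \emph{plan} $\xi=\big((y_g)_g,(x_k(s))_{k,s}\big)$ lists all the quantities that incur costs. It has
\[
d:=nS+n_G
\]
coordinates, each belonging to one participant, and its cost is
\[
C(\xi;c)=\sum_g c_{1,g}(y_g)+\sum_s p_s\sum_k c_{2,k}(x_k(s)).
\]
The plans that can be completed by feasible purchases form a public polyhedron $X\subset\R^d_+$. For each $\xi\in X$, fix the dispatch $y(\xi)$ of one completion. Then for every profile
\begin{equation}\label{eq:plan}
J(y(\xi);c)\le C(\xi;c),\qquad \min_{\mathcal Y}J(\cdot\,;c)=\min_XC(\cdot\,;c).
\end{equation}

Our notion of mechanism is the standard one of \cite{mr,ns}, applied to the first stage only.

\begin{definition}\label{def:mech}
A \emph{DA mechanism} consists of a message set $M$, an outcome map $h:M\to\mathcal Y$, and a rule by which each participant accepts or rejects a message on the basis of its own costs. A message accepted by everyone is an \emph{equilibrium}. The mechanism is \emph{$\eps$-efficient} if, at every profile, an equilibrium exists and every equilibrium $m$ yields a dispatch $h(m)$ with loss at most $n\eps$. It is \emph{efficient} if this holds with $\eps=0$.
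\end{definition}

The definition covers price mechanisms, in which a participant accepts when its quantities are optimal at the posted prices. It also covers every deterministic bidding protocol, with any number of rounds. There the message is the transcript, and a participant accepts if it would have made the bids attributed to it. A protocol that uses at most $B$ bits has $|M|\le2^B$. A forecast of RT prices that reflects other participants' costs counts as part of the message.

One could also let each participant choose its own DA quantity after seeing the message, as in \cite{dj}. This adds no generality. If the others keep their costs, balance forces the remaining participant to choose the same quantity at all costs for which it accepts. The message therefore determines the dispatch.

The lower bounds of the next two sections rest on the \emph{mixing property}. If $m$ is an equilibrium at several profiles, then it is an equilibrium at every profile in which each participant takes its costs from one of them.

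\section{Message Dimension of Efficient Mechanisms}

Real numbers can be merged by interleaving their digits, so counting them requires a continuity condition.

\begin{definition}
A DA mechanism is \emph{regular of dimension $j$} if $M\subset\R^j$ and an equilibrium can be selected as a continuous function of the profile. Here profiles converge when their marginal costs converge uniformly on bounded intervals.
\end{definition}

The lower bound holds in every market of the following kind.

\begin{assumption}\label{as:generic}
(a) $\Phi$ contains every balanced vector in $\R^n_+$ with total output at most $\sum_\ell D_\ell$. (b) $r_\ell(s)>0$ for all $\ell$ and $s$. (c) The totals $R_1,\dots,R_S$ are distinct.
\end{assumption}

\begin{theorem}\label{thm:exact}
(i) Every market has an efficient DA mechanism that is regular of dimension $nS+n_G$. Its equilibrium message determines the entire optimal plan. (ii) Under Assumption~\ref{as:generic}, every regular efficient DA mechanism has dimension at least $nS+n_G$.
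\end{theorem}

\begin{IEEEproof}
For (i) we encode quantities and marginal costs in one vector, using Minty's parametrization \cite{minty}. Let $M=\R^d$, let $\xi(m)$ be the Euclidean projection of $m$ onto $X$, and put $h(m)=y(\xi(m))$. A participant accepts $m$ if its own coordinates of the equation
\[
m=\xi(m)-\nabla C(\xi(m);c)
\]
hold. It can check this because $C$ is separable. At an equilibrium, $-\nabla C(\xi(m);c)$ is normal to $X$ at $\xi(m)$, so $\xi(m)$ is optimal. Conversely, $C$ is strictly convex and coercive on $X$, so it has a unique minimizer $\xi^*$, and $m=\xi^*-\nabla C(\xi^*;c)$ is an equilibrium. When convex functions on $X$ converge locally uniformly to a limit with a unique minimizer, their minimizers converge to it. Hence this equilibrium is continuous in $c$.

For (ii) we construct a continuous $d$-parameter family of profiles, no two of which share an equilibrium. Order the scenarios so that $R_1<\dots<R_S$, and let participant $1$ be a generator. Fix $\eta>0$ with
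\[
(3n+S)\eta<\min_{\ell,s}r_\ell(s),\qquad n\eta<R_{s+1}-R_s\quad\forall s<S.
\]
For $t\in(\eta,2\eta)^{n_G}$, let $T=\sum_gt_g$ and
\[
q_{ks}=s\eta\quad(k\neq1),\qquad q_{1s}=R_s-T-(n-1)s\eta .
\]
For each $k$, the sequence $0,q_{k1},\dots,q_{kS}$ increases by at least $\eta$ at every step. Given $a_k,b_k\in[-\frac14,\frac14]^S$, define an RT supply curve near the prices $3,6,\dots,3S$ by
\[
\sigma_k(P)=q_{ks}+\frac\eta4\big(a_{ks}+(1+b_{ks})(P-3s)\big),\qquad |P-3s|\le1 .
\]
These values lie within $3\eta/8$ of $q_{ks}$. Set $\sigma_k(0)=0$, interpolate linearly across the gaps, and continue with slope one after $3S+1$. The result is an increasing homeomorphism of $\R_+$, so $c_{2,k}(x)=\int_0^x\sigma_k^{-1}$ satisfies Assumption~\ref{as:cost}. The price solving $\sum_k\sigma_k(P)=R_s-T$, and its expectation, are
\begin{equation}\label{eq:f}
P_s=3s-\frac{\sum_ka_{ks}}{n+\sum_kb_{ks}},\qquad f(a,b):=\sum_sp_sP_s .
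\end{equation}
Note that $|P_s-3s|\le1/3$.

\begin{claim}\label{cl:foc}
Take these RT costs and any DA costs. If $c'_{1,g}(t_g)=f(a,b)$ for all $g$, then every efficient dispatch has generator outputs $t$. Conversely, if some efficient dispatch has generator outputs $t$, then these equalities hold.
\end{claim}

\begin{IEEEproof}
Let $Q(r)=\min\{\sum_kc_{2,k}(x_k):x\ge0,\ \sum_kx_k\ge r\}$. This function is convex, and for $r>0$ its derivative is the price $P$ with $\sum_k\sigma_k(P)=r$. Summing the constraints of (RT) gives
\[
J(y;c)\ge\bar J(y^G):=\sum_gc_{1,g}(y_g)+\sum_sp_sQ\Big(R_s-\sum_gy_g\Big),
\]
where $y^G=(y_g)_g$. Suppose that $y^G$ is close to $t$. The minimizer defining $Q$ then curtails each LSE by $x_\ell<(S+1)\eta$, while $y_\ell<2n\eta$. So the purchases $v_\ell=r_\ell(s)-y_\ell-x_\ell$ are positive. They balance the RT outputs, and they are feasible by Assumption~\ref{as:generic}(a). Thus $J(y;c)=\bar J(y^G)$ for every dispatch with $y^G$ near $t$, and every $y^G$ near $t$ belongs to some dispatch. Both statements now follow, because $\bar J$ is strictly convex and $\partial_g\bar J(t)=c'_{1,g}(t_g)-f(a,b)$.
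\end{IEEEproof}

We now tie each participant's slopes to the other participants' intercepts. For a small $\alpha\le1/(4n)$ and $a\in(-\alpha,\alpha)^{nS}$, put
\[
b_{ks}=\sum_{j\ne k}a_{js},\qquad c_{1,g}(y_g)=\frac{f(a,b)}{2t_g}\,y_g^2 .
\]
This defines a profile $c^{t,a}$, which depends continuously on the $d$ parameters $(t,a)$.

Suppose that $m$ is an equilibrium at both $c^{t,a}$ and $c^{t',a'}$. By Claim~\ref{cl:foc}, $t=t'$, and $h(m)$ has generator outputs $t$. By the mixing property, $h(m)$ is efficient at every mixture of the two profiles. By the claim again, the value of $f$ at any mixture equals $c'_{1,1}(t_1)$. It therefore depends only on which of the two profiles participant $1$ uses.

Let $z=(a,b)$. Let $\Delta_k$ be the vector that changes $(a_k,b_k)$ into $(a'_k,b'_k)$ and is zero elsewhere. For all $j\ne k$ we obtain
\begin{align}
0&=f(z+\Delta_j+\Delta_k)-f(z+\Delta_j)-f(z+\Delta_k)+f(z)\nonumber\\
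&=\int_0^1\!\!\int_0^1D^2f(z+\lambda\Delta_j+\mu\Delta_k)[\Delta_j,\Delta_k]\,d\lambda\,d\mu .\label{eq:second}
\end{align}
Write $e=a'-a$ and $E_s=\sum_ke_{ks}$, so that $b'_{ks}-b_{ks}=E_s-e_{ks}$. By \eqref{eq:f}, the quadratic part of $f$ at the origin is $n^{-2}\sum_sp_s(\sum_ka_{ks})(\sum_kb_{ks})$. Hence
\begin{align*}
\sum_{j<k}D^2f(0)[\Delta_j,\Delta_k]&=\frac1{n^2}\sum_sp_s\sum_k(E_s-e_{ks})^2\\
&=\frac1{n^2}\sum_sp_s\Big((n-2)E_s^2+\sum_ke_{ks}^2\Big)\ \ge\ \frac{\min_sp_s}{n^2}\,\|e\|_2^2 .
\end{align*}
Replacing $D^2f$ by $D^2f(0)$ in \eqref{eq:second} causes an error of $O(\alpha)\|e\|_2^2$, with a constant that depends only on the market. For $\alpha$ small enough, summing \eqref{eq:second} over $j<k$ therefore forces $e=0$.

A continuous equilibrium selection is thus injective on an open box in $\R^d$. By invariance of domain, it cannot take values in $\R^j$ with $j<d$.
\end{IEEEproof}

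\begin{example}
Place two generators and twenty LSEs at one bus, so that both the congestion-free and the monopoly-free conditions of \cite{dj} hold. Let the renewable outputs be independent, each taking two generic values below its owner's demand. The dispatch consists of $22$ numbers. A regular efficient mechanism needs $22\cdot2^{20}+2$ numbers, more than $23$ million, to determine it.
\end{example}

If costs come from a family with a few parameters, participants can simply report those parameters. Theorem~\ref{thm:exact} shows that no choice of message format extends this economy to all costs satisfying Assumption~\ref{as:cost}.

\section{Communication and Welfare Loss}

We next count bits and allow a loss. This requires fixing the units.

\begin{definition}
A market is \emph{normalized} if $D_\ell\le1$ for all $\ell$, the capacity constraints $y_g\le1$ and $x_k\le1$ are added to $\mathcal Y$, (RT) and $X$, and only profiles with marginal costs at most $1$ on $[0,1]$ are admitted.
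\end{definition}

The capacity constraints serve only the upper bounds. The proofs of the lower bounds are unchanged without them.

\begin{theorem}\label{thm:bits}
Let $\Psi=nS\log_2\big(1+1/(S\sqrt\eps)\big)$. The following hold with absolute constants. (i) For $0<\eps\le1$, every normalized market with $n$ participants and at most $S$ scenarios has an $\eps$-efficient DA mechanism with $\log_2|M|=O(\Psi)$. (ii) For every even $n$, every $S$ and $0<\eps\le2^{-22}$, there is a single-bus normalized market with $n$ participants and at most $S$ scenarios in which every $\eps$-efficient DA mechanism has $\log_2|M|=\Omega(\Psi)$.
\end{theorem}

\subsection{Compressing the Equilibrium}

Rounding every quantity and price costs $\log(1/\eps)$ bits per scenario, which is too much. Instead we adapt the precision to the local shape of each cost. For an admitted cost function $c$, let
\[
c^*(\pi)=\max_{z\in[0,1]}\big(\pi z-c(z)\big),\qquad G_c(x,\pi)=c(x)+c^*(\pi)-\pi x .
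\]
The gap $G_c(x,\pi)$ is the profit forgone by supplying $x$ at price $\pi$. By definition,
\begin{equation}\label{eq:gap}
c(z)\ge c(x)+\pi(z-x)-G_c(x,\pi)\qquad\forall z\in[0,1].
\end{equation}

\begin{lemma}\label{lem:cert}
Let $\delta=2^{-\kappa}$ for an integer $\kappa\ge0$, and let $T=8S\log_2(1+1/(S\delta))$. There is a collection of $2^{O(T)}$ subsets of $[0,1]^2$ with the following property. For every admitted $c$ and all $x_1,\dots,x_S\in[0,1]$, some member contains all the points $(x_s,c'(x_s))$ and satisfies $G_c\le3\delta^2$ throughout.
\end{lemma}

\begin{IEEEproof}
We use adaptive bisection in the manner of \cite{bs}. Take a continuous nondecreasing $\varphi:[0,1]\to[0,1]$ and $S$ marked points. Start from $[0,1]$, and assign midpoints to right halves. Bisect an interval $I$ whenever it contains a marked point and either $|I|>\delta$, or $|I|$ times the increment of $\varphi$ over $I$ exceeds $\delta^2$.

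At depth $j$, at most $\min\{S,2^j\}$ intervals are bisected. For $j\ge\kappa$, each of them has increment above $2^{j-2\kappa}$, so there are also fewer than $2^{2\kappa-j}$. The total number of bisections is therefore at most $2\sum_{j=0}^\kappa\min\{S,2^j\}$. This is at most $4\cdot2^\kappa$ if $S\ge2^\kappa$, and at most $2S(3+\log_2(2^\kappa/S))$ otherwise. In both cases it is at most $T$.

Apply this procedure to the quantity axis with $\varphi=c'$ and marks $x_s$. Apply it to the price axis with $\varphi=(c^*)'$ and marks $\pi_s=c'(x_s)$. Here $c^*$ is continuously differentiable because $c$ is strictly convex, and $(c^*)'(\pi_s)=x_s$. Take the union of those cells $I\times I'$ of the product partition that contain a point $(x_s,\pi_s)$. In such a cell,
\[
G_c(x,\pi)=G_c(x,\pi_s)+G_c(x_s,\pi)-(x-x_s)(\pi-\pi_s).
\]
The first term is $\int_{x_s}^x(c'-\pi_s)$ and the second is $\int_{\pi_s}^\pi((c^*)'-x_s)$. By the stopping rule, each of the three terms is at most $\delta^2$ in absolute value.

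It remains to count the possible unions. Each partition is a binary tree with at most $T$ internal nodes, so it is described by $O(T)$ bits. Since $c'$ is increasing, the chosen cells lie on a monotone staircase of at most $2T+1$ cells. The staircase and the choice of cells on it take another $O(T)$ bits.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bits}(i)]
Let $\delta$ be the largest power of two with $6\delta^2\le\eps$. Given a profile, apply Lemma~\ref{lem:cert} to each of its $n+n_G$ cost functions, at the points where the optimal plan evaluates that function. Let $M$ be the set of all tuples of sets obtained in this way. Since $1/\delta\le5/\sqrt\eps$, we have $\log_2|M|=O(\Psi)$.

A participant accepts a tuple if each of its cost functions has gap at most $3\delta^2$ on the corresponding set. An equilibrium then exists at every profile. For each $m\in M$, fix one profile $\tilde c$ that produces $m$. Let $\tilde\xi$ be its optimal plan, and set $h(m)=y(\tilde\xi)$.

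Suppose that $m$ is an equilibrium at $c$. Apply \eqref{eq:gap} to each coordinate of $\tilde\xi$, with $\pi$ equal to the marginal cost under $\tilde c$. Sum these inequalities, with weights $p_s$ on the RT coordinates. For all $\xi\in X$ this gives
\[
C(\xi;c)\ge C(\tilde\xi;c)+\langle\nabla C(\tilde\xi;\tilde c),\xi-\tilde\xi\rangle-3\delta^2(n+n_G).
\]
The inner product is nonnegative because $\tilde\xi$ is optimal for $\tilde c$. By \eqref{eq:plan}, the loss of $h(m)$ is at most $6n\delta^2\le n\eps$.
\end{IEEEproof}

\subsection{A Single-Bus Lower Bound}

The following market is used both here and in Section~\ref{sec:random}.

\begin{example}\label{ex:block}
There are $\nu=n/2$ generators and $\nu$ LSEs at one bus, and $K$ equally likely scenarios. Let $\Delta=1/(2K+2)$. Each LSE has $D_\ell=1$ and $r_\ell(s)=2(s+1)\Delta$.

Participant $k$ has a private vector $a_k\in[0,1]^K$. Its RT marginal cost is $0$ on $[0,\Delta)$ and $1$ beyond $(K+1)\Delta$. On block $s$, the interval $[s\Delta,(s+1)\Delta)$, it is $2s\Delta$ for the first $a_{ks}\Delta$ units and $(2s+1)\Delta$ for the rest. The DA marginal cost of every generator is $(K+1+\theta)\Delta$ on $[0,2\Delta]$ and $1$ beyond, where $\theta\in(0,1)$ is a parameter. All costs vanish at zero.

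These costs are convex and piecewise linear. To meet Assumption~\ref{as:cost}, extend each cost $c$ by zero to negative arguments and replace it by $x\mapsto\E\,c(x+\eps U/4)$, with $U$ standard normal. The new function is smooth, its slope is strictly increasing with values in $(0,1)$, and it differs from $c$ by at most $\eps/4$. We call the smoothed profile $c^a$.
\end{example}

For a dispatch $y$ with total output $Y$, let $u(y)=(n-Y/\Delta)^+\in[0,n]$. Define
\[
Z_s=\sum_ka_{ks},\qquad F_a(u)=\frac1K\sum_{s=1}^K(u-Z_s)^+-\theta u .
\]

\begin{lemma}\label{lem:block}
If $y$ has loss at most $n\eps$ at $c^a$, then $F_a(u(y))\le\min_{[0,n]}F_a+32K^2n\eps$.
\end{lemma}

\begin{IEEEproof}
Smoothing changes $J$ by at most $n\eps/2$. So $y$ has loss at most $2n\eps$ for the piecewise linear costs, and we work with those. Let $c_1$ be the common DA cost, and define $Q$ as in Claim~\ref{cl:foc}. By convexity,
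\[
J(y)\ge\Gamma(Y):=\nu c_1(Y/\nu)+\frac1K\sum_sQ(R_s-Y).
\]
For $Y\ge n\Delta$ the function $\Gamma$ is nondecreasing, since the DA marginal cost is $1$ and $Q$ is $1$-Lipschitz.

For $Y=(n-u)\Delta$ with $u\in[0,n]$, we have $R_s-Y=(ns+u)\Delta$. The cheapest way to supply this takes $s\Delta$ from every participant, and a further $u\Delta$ in total from their blocks $s$. The latter costs $\Delta^2\big(2su+(u-Z_s)^+\big)$. The average of $2s$ is $K+1$, and the DA cost is $(K+1+\theta)(n-u)\Delta^2$. Hence
\[
\Gamma\big((n-u)\Delta\big)=\Gamma(n\Delta)+\Delta^2F_a(u).
\]
For such $Y$, the dispatch with all coordinates equal to $Y/\nu\le2\Delta$ attains $\Gamma(Y)$. Indeed, an LSE's DA purchase and curtailment add up to at most $(s+3)\Delta\le r_\ell(s)$, so its RT purchase is nonnegative. It follows that $\Delta^2(F_a(u(y))-\min F_a)\le2n\eps$. Finally, $\Delta^{-2}\le16K^2$.
\end{IEEEproof}

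We also need the fact that a large set of lattice points is wide in a typical direction. For a finite nonempty $A\subset\mathbb Z^K$ and $\tau$ uniform on $\{-1,1\}^K$, let
\[
\omega(A)=\E\max_{b,b'\in A}\langle\tau,b-b'\rangle=2\,\E\max_{b\in A}\langle\tau,b\rangle .
\]

\begin{lemma}\label{lem:width}
$\ln|A|\le2\,\omega(A)+0.15K$.
\end{lemma}

\begin{IEEEproof}
We use induction on $K$, as in the Sauer--Shelah lemma. The case $K=0$ is trivial. For $j\ge0$, let $A^j\subset\mathbb Z^{K-1}$ consist of the points over which $A$ has more than $j$ elements. Then $|A|=\sum_j|A^j|$. Over any point of $A^j$, the largest and smallest last coordinates differ by at least $j$. Averaging over $\tau_K$ gives $\omega(A)\ge\omega(A^j)+j$ whenever $A^j$ is nonempty. Therefore
\[
|A|\le e^{2\omega(A)+0.15(K-1)}\sum_{j\ge0}e^{-2j},
\]
and the last sum equals $1/(1-e^{-2})<e^{0.15}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bits}(ii)]
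Let $\Lambda=2^{-10}/\sqrt\eps\ge2$. Use Example~\ref{ex:block} with
\[
K=\min\{S,\lfloor\Lambda/2\rfloor\},\qquad q=\lfloor\Lambda/K\rfloor\ge2,\qquad\theta=\frac1{128q}.
\]
Since $Kq\le\Lambda$, the error term in Lemma~\ref{lem:block} is at most $\theta^2n$.

Pair generator $i$ with LSE $i$, for $i=1,\dots,\nu$. For a label $b\in\{0,\dots,q-1\}^K$, a generator uses the vector $b/q$ and an LSE uses $\mathbf 1-b/q$. Call a profile \emph{matched} if the two members of each pair have the same label. There are $q^{\nu K}$ matched profiles.

Fix a message $m$ that is an equilibrium at some matched profile, and let $u=u(h(m))$. Let $A_i$ be the set of labels with which both members of pair $i$ accept $m$. The matched profiles at which $m$ is an equilibrium form the product $A_1\times\dots\times A_\nu$. We bound its size.

At a matched profile, $Z_s=\nu$ for all $s$, so $F_a(u)-F_a(\nu)\ge\theta(\nu-u)$. Lemma~\ref{lem:block} gives
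\begin{equation}\label{eq:u}
\nu-u\le\theta n .
\end{equation}
Now give generator $i$ any label $b_i\in A_i$, and give LSE $i$ any label $b'_i\in A_i$. The message $m$ is still an equilibrium, and $Z_s=\nu+\zeta_s$ with $\zeta=\sum_i(b_i-b_i')/q$. Since $F_a(0)=0$, Lemma~\ref{lem:block} gives
\[
\frac1K\sum_s(u-Z_s)^+\le\theta u+\theta^2n\le2\theta n .
\]
Together with \eqref{eq:u}, this yields $\sum_s(-\zeta_s)^+\le3\theta nK$. Exchanging $b_i$ and $b_i'$ for all $i$ replaces $\zeta$ by $-\zeta$. Hence
\[
\Big\|\sum_i(b_i-b'_i)\Big\|_1\le6q\theta nK=\frac{3}{32}\nu K .
\]
For each $\tau\in\{-1,1\}^K$, choose every pair $b_i,b_i'$ to maximize $\langle\tau,b_i-b'_i\rangle$. Averaging over $\tau$ gives $\sum_i\omega(A_i)\le3\nu K/32$. By Lemma~\ref{lem:width},
\[
\prod_i|A_i|\le e^{(3/16+0.15)\nu K}\le2^{\nu K/2}\le q^{\nu K/2}.
\]
Every matched profile has an equilibrium, so $|M|\ge q^{\nu K/2}$. That is, $\log_2|M|\ge\frac14nK\log_2q$.

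It remains to compare this with $\Psi=nS\log_2(1+2^{10}\Lambda/S)$. If $K=S$, then $1+2^{10}\Lambda/S\le1+2^{10}(q+1)\le q^{12}$, so $\Psi\le12nK\log_2q$. If $K<S$, then $K\ge\Lambda/4$ and $\Psi\le2^{11}n\Lambda\le2^{13}nK$.
\end{IEEEproof}

\subsection{Optimality of Sealed Bids}

Theorem~\ref{thm:bits}(i) bounds the length of an equilibrium message, but does not say how to find one. When $S\ge\eps^{-1/2}$ we have $\Psi=\Theta(n\eps^{-1/2})$, and a single round of bids attains this order.

We use Bronshtein's theorem \cite{bronshtein}: for $0<\beta\le1$, the convex $1$-Lipschitz functions on $[0,1]$ that vanish at $0$ can be covered by $2^{O(\beta^{-1/2})}$ balls of radius $\beta$ in the supremum norm. Additive constants do not affect losses, so from now on all costs vanish at $0$. Applying the theorem with radius $\beta/2$ shows that the admitted costs have a $\beta$-net of the same order of size whose members are themselves admitted. Consider the following mechanism.
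\begin{enumerate}
\item For each of its costs, each participant reports a nearest point of the net with $\beta=\eps/4$.
\item The operator selects a dispatch that is efficient for the reported costs.
\end{enumerate}

\begin{corollary}\label{cor:sealed}
In every normalized market, and for $0<\eps\le1$, this mechanism is $\eps$-efficient and uses $O(\eps^{-1/2})$ bits per participant. For even $n$ and $B\ge1$, the best loss per participant that DA mechanisms with $\log_2|M|\le nB$ can guarantee in all normalized markets with $n$ participants is $\Theta(B^{-2})$.
\end{corollary}

\begin{IEEEproof}
The reported costs change $J$ by at most $2n\beta$ at every dispatch, so the loss is at most $4n\beta=n\eps$. This gives the bound $O(B^{-2})$ for large $B$. For bounded $B$, note that no dispatch loses more than $2n$. The lower bound is Theorem~\ref{thm:bits}(ii) with $S=\lceil\eps^{-1/2}\rceil$.
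\end{IEEEproof}

\section{Randomized Market Protocols}\label{sec:random}

In a \emph{randomized protocol}, the participants take turns broadcasting bits and may use shared random coins. The transcript and the coins determine the dispatch. The protocol is \emph{$\eps$-efficient} if, at every profile, the loss is at most $n\eps$ with probability at least $2/3$. Its cost is the largest number of bits sent.

\begin{theorem}\label{thm:random}
Fix $n$ and let $\eps\to0$. (i) Every normalized market with $n$ participants has an $\eps$-efficient randomized protocol of cost $O\big(\eps^{-2/5}(\log(1/\eps))^{O(n)}\big)$, uniformly over networks and scenario sets. (ii) If $n$ is even, then for each $\eps$ there is a single-bus normalized market with $n$ participants in which every $\eps$-efficient randomized protocol has cost $\Omega(\eps^{-2/5})$.
\end{theorem}

The protocol uses a standard nested ternary search. We record a version that tolerates errors and needs no Lipschitz constant, since the Lipschitz constant of $J$ depends on the network.

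\begin{lemma}\label{lem:search}
Let $f$ be a convex, lower semicontinuous function from a nonempty compact convex subset of $\R^j$ to $[0,H]$. Let $t\ge1$ be an integer, and let $\delta\ge H(2/3)^t$. Suppose that a query at any point returns the value of $f$ up to an error of $\delta$. Then $(2t+2)^j$ adaptive queries suffice to find a point whose returned value is within $(2t+3)^j\delta$ of $\min f$.
\end{lemma}

\begin{IEEEproof}
Every returned value is at least $\min f-\delta$, so only the upper estimate needs proof. We use induction on $j$, the case $j=0$ being trivial. Let $\varphi(z)$ be the minimum of $f$ over the slice with first coordinate $z$. It is convex on an interval, and by induction it can be estimated within $\delta'=(2t+3)^{j-1}\delta$.

Estimate $\varphi$ at the two trisection points of the current interval, and discard the outer third next to the larger estimate. By convexity, this raises the minimum over the interval by at most $2\delta'$. Do this $t$ times. Let $z^*$ minimize $\varphi$ on the final interval. One endpoint of that interval lies between $z^*$ and the farther end of the original interval. By convexity, its value exceeds $\varphi(z^*)$ by at most $2(2/3)^tH\le2\delta$.

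Estimate $\varphi$ at both endpoints, and output the point found in the slice with the smaller estimate. Its returned value is at most $\min f+2t\delta'+2\delta+\delta'\le\min f+(2t+3)\delta'$. In all, $2t+2$ slices were searched.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
For (i), let $t$ be the least positive integer with
\[
\delta_1:=\frac{\eps}{3(2t+3)^{3n}}\ge2n(2/3)^t .
\]
For fixed $n$, $t=O(\log(1/\eps))$. Put $\delta=\eps/(2t+3)^n$ and $\beta=\eps^{4/5}$.

For public $y$ and $s$, the participants can compute $V(y,s;c)$ within $\delta/3$. To do so, they apply Lemma~\ref{lem:search} to (RT), whose feasible set is a public polytope in $\R^{2n}$. At each query, every participant reports its cost within $\delta_1/n$. This takes $(\log(1/\eps))^{O(n)}$ bits. The protocol is as follows.
\begin{enumerate}
\item Each participant reports a point $\tilde c_{2,k}$ of the $\beta$-net within $\beta$ of its RT cost. This takes $O(\eps^{-2/5})$ bits.
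\item The operator applies Lemma~\ref{lem:search} to $J(\cdot\,;c):\mathcal Y\to[0,2n]$. To answer a query $y$, it collects the total DA cost within $\delta/3$. It draws fresh independent scenarios $s_1,\dots,s_N$ from $p$ and adds
\[
\sum_sp_sV(y,s;\tilde c)+\frac1N\sum_{i=1}^N\big(V(y,s_i;c)-V(y,s_i;\tilde c)\big).
\]
Each $V(y,s_i;c)$ is computed within $\delta/3$ as above. The terms in $\tilde c$ need no communication.
\item The operator selects the dispatch found by the search.
\end{enumerate}
Each sampled difference is at most $n\beta$ in absolute value. By Hoeffding's inequality, the sampling error exceeds $\delta/3$ with probability at most $2\exp(-N\delta^2/(18n^2\beta^2))$. Take
\[
N=\big\lceil18n^2(\beta/\delta)^2\ln\big(6(2t+2)^n\big)\big\rceil=\eps^{-2/5}(\log(1/\eps))^{O(n)} .
\]
With probability at least $2/3$, all $(2t+2)^n$ queries are then answered within $\delta$. In that event the loss is at most $(2t+3)^n\delta+\delta\le2\eps\le n\eps$. The total cost is as claimed.

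For (ii) we use the Gap-Hamming theorem of Chakrabarti and Regev \cite{cr}. Two parties hold $b,b'\in\{0,1\}^L$, at a Hamming distance $\rho$ promised to be at most $L/2-\sqrt L$ or at least $L/2+\sqrt L$. Deciding which, with shared coins and error probability at most $1/3$, takes $\Omega(L)$ bits.

Let $L$ be the largest integer with $1024L^{5/2}\eps<1$. Use Example~\ref{ex:block} with $K=2L$ and $\theta=1/4$. The first party plays all the generators, with $a_g=(b,\mathbf1-b)$. The second plays all the LSEs, with $a_\ell=(b',\mathbf1-b')$. Then $Z_s\in\{0,\nu,n\}$, and $Z_s=0$ for exactly $L-\rho$ scenarios. So $F_a$ is linear on $[0,\nu]$, with slope $(L/2-\rho)/(2L)$.

Put $\gamma=1/(2\sqrt L)$. By the choice of $L$, the error term in Lemma~\ref{lem:block} is less than $\gamma n/4$. Let $y$ have loss at most $n\eps$. If $\rho\le L/2-\sqrt L$, convexity gives $F_a(u)\ge F_a(0)+\gamma u$ on $[0,n]$, so $u(y)<n/4$. If $\rho\ge L/2+\sqrt L$, then $F_a(u)\ge F_a(\nu)+\gamma(\nu-u)$ on $[0,\nu]$, so $u(y)>n/4$. Simulating the protocol therefore solves the Gap-Hamming problem, and its cost is $\Omega(L)=\Omega(\eps^{-2/5})$.
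\end{IEEEproof}

\section{Conclusions}

We have measured how much a two-stage market with private convex costs must communicate before the renewable output is known. Under Assumption~\ref{as:generic}, a regular efficient mechanism needs as many numbers for the DA dispatch as for the entire contingent plan. In this sense the scenario-by-scenario messages of the SCEq cannot be avoided. In normalized markets, a fixed tolerance removes the growth in the number of scenarios. Sealed bids are then optimal in the worst case, up to a constant factor, among deterministic designs, and sampling scenarios improves the exponent from $1/2$ to $2/5$ for a fixed number of participants.

Some questions remain. Our upper bounds ignore incentives and computation, and we have not optimized constants. The bounds of Theorems~\ref{thm:exact} and~\ref{thm:bits} apply to mechanisms all of whose equilibria are efficient or nearly so. They do not constrain a game that is only required to have one efficient Nash equilibrium, which is the guarantee that \cite{dj} proves for its bidding game. Finally, we have not determined how the randomized communication cost grows with $n$.

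\end{document}
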